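\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bLa}{\boldsymbol{\Lambda}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bM}{\boldsymbol{M}}
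\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bO}{\boldsymbol{O}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\MPH}{\mathrm{MPH}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title[Generic identifiability of fractional phase--type distributions]{Generic identifiability of multivariate fractional phase--type distributions with three or more reward directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

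\begin{document}

\begin{abstract}
A multivariate fractional phase--type vector records only the total rewards of a hidden jump process with Mittag-Leffler sojourn times of index $\alpha$. Fix $\alpha<1$ and any reward matrix whose rows are non-zero and point in at least three directions. We prove that, for almost every initial vector and sub-intensity matrix, the law of the totals determines $\alpha$ and the minimal number of phases. Among representations of that size, it also determines the law of the entire reward path up to time reversal. Two components suffice, whatever the number of phases. For Kulkarni's class ($\alpha=1$) the same holds if the reward matrix has rank at least three, while in rank two an open set of parameters has exponentially many inequivalent representations. For pairwise different directions and $\alpha\ne1/2,1$ we classify the minimal representations without an exceptional set. In the generically identifiable cases we obtain a consistent choice of the number of phases and a root-sample-size estimator of the parameters, up to the same ambiguities.
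\end{abstract}
\maketitle

\section{Introduction}

Models with hidden states owe much of their appeal in risk modelling to the interpretation of these states. Whether a fitted model can be interpreted in this way depends on how much of the hidden mechanism is determined by the distribution of the data. For phase--type distributions the answer is known to be discouraging: a representation with $p$ phases has $p^2+p-1$ parameters, of which the absorption time retains $2p-1$ (see \cite{OC89,BN17}). Estimated intensities therefore have no meaning of their own, and only the fitted distribution is usually reported.

In Kulkarni's multivariate class $\MPH^*$ \cite{Kul}, the hidden Markov jump process earns $n$ rewards at state-dependent rates, and one observes the $n$ totals at absorption. Albrecher, Bladt and Bladt \cite{ABB} replaced the exponential sojourn times by Mittag-Leffler ones of index $\alpha\in(0,1]$. For $\alpha<1$ their class $\MPH^*_\alpha$ has heavy tails and, unlike their earlier construction \cite{GMML}, tail dependence. They left two tasks for future work, namely to fit the model and to decide on the dimension of its matrices. Behind both lies the question of what the law of the totals determines. To our knowledge, this question has been open for $\alpha=1$ as well, although fitting algorithms exist in that case \cite{ABY}.

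Answers are available when more is observed. If the states are grouped into classes and the whole path of classes is seen, a Markov generator is determined, under a rank condition, up to a change of basis within each class. This is the theory of aggregated Markov processes \cite{FR,Kie}. If instead the order of the visits is lost, but the occupation time of every single state is seen, one is led to matrices with equal principal minors \cite{Loe,CGGR}. Pemmasani \cite{Pem} recently used this connection to find what the occupation law at a fixed horizon determines, with time reversal as the basic ambiguity. For reward vectors, Bladt and Nielsen \cite{BN10} and Peralta \cite{Per} studied the existence of representations rather than their uniqueness. In our problem three losses occur together: the order of the visits is lost, states with proportional rewards are merged, and only $n$ linear combinations of the merged times are seen, where $n$ may be much smaller than $p$.

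In this paper we settle the question for every $\alpha$, every reward matrix without zero rows, and almost every choice of the other parameters. The law always determines $\alpha$, the minimal number of phases and the reward directions. The rest is governed by an integer $d$, which is the \emph{number of reward directions} if $\alpha<1$ and the \emph{rank of the reward matrix} if $\alpha=1$. The case $d=1$ is the univariate one. If $d\ge3$, all representations of minimal size have the same law of the entire reward path, up to time reversal (Theorem \ref{thm:main}). If $d=2$ and $p\ge3$, this fails on an open set of parameters (Theorem \ref{thm:plane}). For example, a bivariate model with $p\ge3$ different reward directions has, for almost all parameters, exactly two normalized minimal representations when $\alpha<1$. When $\alpha=1$ it has at least $2^{p(p-1)/2}$ on an open set. The fractional construction, which was designed to produce tail dependence, thus also removes a lack of identifiability in the bivariate Kulkarni class. We use this to treat the two statistical tasks of \cite{ABB} for almost all parameters (Theorem \ref{thm:est}).

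For the proof, we compare two representations along each ray of Laplace arguments, where they are related by the state-space similarity of linear systems theory \cite{Kal}. As the ray moves along an algebraic curve, this similarity becomes a meromorphic matrix function. Its poles come from the common zeros of the numerator and the denominator of the transform. A count of zeros and poles shows that two representations cannot differ by the exchange of just two such points, whereas Harris's uniform position theorem would produce such a pair from any third representation. The use of kernel vectors along a determinantal curve is classical, see \cite{Vin89} and, for two-dimensional systems, \cite{KLMK}.

Section \ref{sec:back} fixes the notation and states two results from algebraic geometry. Section \ref{sec:main} contains the main theorem and its proof. Section \ref{sec:cases} deals with pairwise different directions, where no exceptional set is needed if $\alpha\neq1/2,1$, and with the case $d=2$. Estimation is the subject of Section \ref{sec:est}, and Section \ref{sec:concl} lists what remains open.

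\section{Background}\label{sec:back}

\subsection{Multivariate fractional phase--type distributions ($\MPH^*_\alpha$)}
A \emph{representation of order $p$} is a quadruple $(\alpha,\bpi,\bT,\bR)$. Here $0<\alpha\le1$, $\bpi$ is a probability row vector, $\bT$ is an invertible $p\times p$ sub-intensity matrix and $\bR$ is a non-negative $p\times n$ matrix. Let $\be$ be a column of ones and $\bt=-\bT\be$. Consider the semi-Markov process with the jump chain of $(\bpi,\bT)$ whose sojourn times in state $i$ have Laplace transform $-T_{ii}/(u^\alpha-T_{ii})$. In state $i$ it earns rewards at the rates in row $i$ of $\bR$. By \cite[Section 3.1]{ABB}, the vector $\bY$ of total rewards satisfies
\begin{equation}\label{eq:LT}
L(\bth)=\E\, e^{-\inner{\bY}{\bth}}=\bpi\big(\bD(\bR\bth)^\alpha-\bT\big)^{-1}\bt ,
\end{equation}
where $\bD(\cdot)$ turns a vector into a diagonal matrix.

Dividing a row of $\bR$ by $c>0$ and the same row of $\bT$ by $c^\alpha$ does not change \eqref{eq:LT}. \emph{All representations will therefore be normalized so that each non-zero row of $\bR$ has sum one.} The different non-zero rows $\brho_1,\dots,\brho_k$ are the \emph{directions}. The $p_j$ states with direction $\brho_j$ form the \emph{block} $E_j$, and $j(i)$ is the index of the block containing state $i$. We write $\bpi_j$, $\bT_{jl}$, $\bt_j$ for the corresponding parts of $\bpi$, $\bT$, $\bt$. States without reward can be censored, at the price of a possible atom at zero \cite[Section 3.4]{ABB}. We exclude them in the representation to be identified, but allow them in its competitors.

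It is convenient to admit arbitrary complex \emph{triples} $\sigma=(\bpi,\bT,\bt)$, with no relation between $\bt$ and $\bT$. For $z\in\C^k$ put $\bD_z=\diag(z_{j(1)},\dots,z_{j(p)})$ and
\[
\bM(z)=\bD_z-\bT,\qquad D=\det\bM,\qquad N=\bpi\,(\adj\bM)\,\bt,\qquad F=N/D .
\]
Objects belonging to a second triple $\sigma'$ carry a prime. If $\bR$ has no zero row, then
\[
L(\bth)=F(z(\bth)),\qquad z_j(\bth)=\inner{\brho_j}{\bth}^\alpha .
\]
Note that $z(\be)=(1,\dots,1)$. We denote by $\cX\subset\C^k$ the Zariski closure of $\{z(\bth):\bth>0\}$, which is a cone.

\subsection{Similarity and time reversal}
We call $\sigma$ \emph{similar} to $(\bpi\bS,\bS^{-1}\bT\bS,\bS^{-1}\bt)$ whenever $\bS$ is invertible and \emph{block diagonal}. The \emph{transpose} of $\sigma$ is $\sigma^\top=(\bt^\top,\bT^\top,\bpi^\top)$. Neither operation changes $D$ or $N$. A similarity between two representations satisfies $\bS\be=\be$, so it is the identity if all blocks are single states.

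Let $\bmu=\bpi(-\bT)^{-1}$. If all states can be visited, then $\bmu>0$, and $\sigma^\top$ is similar to the \emph{time reversal}
\[
\tilde\bpi=\bt^\top\bD(\bmu),\qquad \tilde\bT=\bD(\bmu)^{-1}\bT^\top\bD(\bmu),\qquad\tilde\bt=-\tilde\bT\be ,
\]
which is again a representation.

The accumulated rewards trace a polygonal line from the origin to $\bY$, which we call the \emph{reward path}. On the event that its successive segments have directions $\brho_{j_1},\dots,\brho_{j_q}$, summing over the jump chain shows that their durations have the joint transform
\begin{equation}\label{eq:path}
\bpi_{j_1}(u_1^\alpha\bI-\bT_{j_1j_1})^{-1}\bT_{j_1j_2}\cdots(u_q^\alpha\bI-\bT_{j_qj_q})^{-1}\bt_{j_q}.
\end{equation}
Hence similar representations have the same law of the reward path, and time reversal reverses the order of the segments.

\subsection{Two results from algebraic geometry}
Let $K\subset\C$ be a countable algebraically closed field. A \emph{$K$-point} is a point with coordinates in $K$. A finite algebraic set defined over $K$ consists of $K$-points. We write $\PP^{r}$ for complex projective space.

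\begin{theorem}[Bertini, see {\cite[Th\'eor\`eme 6.3]{Jou}}]\label{thm:bertini}
Let $V$ be an irreducible variety and $\by:V\to\C^p$ a morphism, both defined over $K$, with image of dimension at least two. If $c_1,\dots,c_p$ are algebraically independent over $K$, then $\{z\in V:\sum_i c_iy_i(z)=1\}$ is irreducible.
\end{theorem}

\begin{theorem}[Uniform position, see {\cite[Chapter III, \S1]{ACGH}} and \cite{Har}]\label{thm:up}
Let $V\subset\PP^{p-1}$ be an irreducible curve defined over $K$ and not contained in a hyperplane. Let the entries of $\bpi$ be algebraically independent over $K$. Then the hyperplane $\bpi\bv=0$ meets $V$ transversally at smooth points, none of which is a $K$-point. Every permutation of these points is induced by an automorphism of the field $\C$ that fixes $K(\bpi)$ pointwise.
\end{theorem}

The first reference shows that the monodromy group of the hyperplane section is the full symmetric group, and the second identifies it with the Galois group. Elements of the Galois group extend to automorphisms of $\C$.

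\section{Identifiability}\label{sec:main}

\subsection{The main result}
Define
\[
d=\begin{cases}k,&\alpha<1,\\ \rank\bR,&\alpha=1.\end{cases}
\]

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1]$ and a $p\times n$ reward matrix $\bR$ without zero rows. For Lebesgue-almost every $(\bpi,\bT)$, the following holds for every representation $(\alpha',\bpi',\bT',\bR')$, of any order $p'$, of the law $\MPH^*_\alpha(\bpi,\bT,\bR)$.
\begin{enumerate}[(i)]
\item $\alpha'=\alpha$ and $p'\ge p$.
\item If $p'=p$, then $\bR'=\bR$ after a relabelling of the states.
\item If $p'=p$ and $d\ge3$, then after this relabelling $(\bpi',\bT',\bt')$ is similar either to $(\bpi,\bT,\bt)$ or to its time reversal. These two are not similar to each other.
\end{enumerate}
\end{theorem}

By \eqref{eq:path}, part (iii) determines the law of the reward path up to reversal. If the rows of $\bR$ are pairwise different, it leaves exactly two minimal representations up to relabelling. Nothing is assumed about the competitor apart from its order. Some restriction on the order is necessary, since one can mix a process with its reversal.

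The proof occupies Sections \ref{sec:curve}--\ref{sec:end}.

\subsection{A curve of Laplace arguments}\label{sec:curve}
Choose $\boldsymbol\eta\in\mathbb R^n$ such that the numbers $a_j=\inner{\brho_j}{\boldsymbol\eta}$ are distinct and non-zero. For small real $\xi$ we obtain the arc
\begin{equation}\label{eq:arc}
z_j(\be+\xi\boldsymbol\eta)=(1+a_j\xi)^\alpha,\qquad j=1,\dots,k .
\end{equation}

\begin{lemma}\label{lem:indep}
Monomials $z_1^{l_1}\cdots z_k^{l_k}$ whose vectors $\alpha(l_1,\dots,l_k)$ are pairwise incongruent modulo $\mathbb Z^k$ are linearly independent on the arc \eqref{eq:arc}.
\end{lemma}

\begin{proof}
Analytic continuation in $\xi$ around $-1/a_j$ multiplies such a monomial by $\exp(2\pi\mathrm{i}\alpha l_j)$. The monomials are thus joint eigenvectors of $k$ linear operators, with different tuples of eigenvalues.
\end{proof}

In particular, $d$ is the dimension of the span of the functions $z_1(\bth),\dots,z_k(\bth)$.

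\begin{remark}
For irrational $\alpha$ the lemma gives $\cX=\C^k$. Then $L$ determines $F$, which is the transform of the block occupation times of the Markov process $(\bpi,\bT)$. This is false for every rational $\alpha=a/b$. Indeed, take $n=2$ and $k=a+2$. The binary forms $\inner{\brho_j}{\bth}^a$ are linearly dependent, so a non-trivial relation $\sum_jc_jz_j^b=0$ holds on $\cX$. In the variables $y_j=1/(1+z_j)$, the product $(\sum_jc_jz_j^b)\prod_jy_j^{b+1}$ is a non-zero polynomial whose coefficients have sum zero. After normalization, its positive and negative parts are the transforms of two different mixtures of Erlang vectors, and they agree on $\cX$. Theorem \ref{thm:main} therefore does not reduce to a statement about occupation times.
\end{remark}

\begin{lemma}\label{lem:curve}
If $d\ge3$, there is an irreducible curve $C\subset\PP^{k-1}$ of degree at least two such that its cone $X\subset\C^k$ lies in $\cX$ and no two coordinates vanish at the same point of $C$.
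\end{lemma}

\begin{proof}
If $\alpha=1$ or $\alpha$ is irrational, then $\cX$ is a linear space of dimension $d$ on which any two coordinates are linearly independent. A general conic in its projectivization avoids the finitely many subspaces of codimension two on which two coordinates vanish.

If $\alpha=a/b<1$, let $C$ be the Zariski closure of the image of the arc \eqref{eq:arc} in $\PP^{k-1}$. It is irreducible because the arc is analytic. The finite map that raises all coordinates to the power $b$ sends $C$ into the closed curve with coordinates $(\xi_0+a_j\xi_1)^a$, $[\xi_0:\xi_1]\in\PP^1$. Hence $\dim C\le1$, and no two coordinates vanish together. By Lemma \ref{lem:indep}, $C$ spans $\PP^{k-1}$. As $k\ge3$, it is neither a point nor a line.
\end{proof}

Fix a countable algebraically closed field $K_0\subset\C$, over which $C$ is defined if $d\ge3$. We call $(\bpi,\bT)$ \emph{typical} if $\pi_1,\dots,\pi_{p-1}$ and the entries of $\bT$ are algebraically independent over $K_0$. This excludes countably many null sets, and we prove Theorem \ref{thm:main} for all typical pairs.

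\subsection{The index, the order and the rewards}\label{sec:order}
For any representation and any $\bth>0$, expanding \eqref{eq:LT} gives
\begin{equation}\label{eq:tail}
1-L(u\bth)=u^\alpha\sum_{i}\mu_i(\bR\bth)_i^\alpha+O(u^{2\alpha}),\qquad u\downarrow0 .
\end{equation}
The sum is positive unless only states without reward are visited, in which case $\bY=\boldsymbol 0$. Hence $\alpha'=\alpha$.

The rational function $s\mapsto\bpi(s\bI-\bT)^{-1}\bt$ has $p$ simple poles when $\bpi>0$ and $\bT$ is diagonal with distinct entries. The relevant resultant and discriminant are therefore non-zero polynomials, and the same holds for typical $(\bpi,\bT)$. By continuity, $s\mapsto L(s^{1/\alpha}\bth)$ has $p$ poles for all $\bth$ near $\be$. In terms of the competitor, the number of poles is at most the number of non-zero rows of $\bR'$. This proves (i).

Let $p'=p$. Then $\bR'$ has no zero row, and for $\bth$ near $\be$ both representations give the reduced denominator:
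\begin{equation}\label{eq:denom}
\frac{\det(s\bD(\bR\bth)^\alpha-\bT)}{\det(-\bT)}=\frac{\det(s\bD(\bR'\bth)^\alpha-\bT')}{\det(-\bT')}.
\end{equation}
We compare the leading coefficients, whose factorization is also the key to \cite[Theorem 4.2]{Per}. They show that $\prod_i(\bR\bth)_i$ and $\prod_i(\bR'\bth)_i$ are proportional. Unique factorization and the normalization of the rows give (ii), as well as $\det\bT=\det\bT'$. By \eqref{eq:denom} and analyticity in $\bth$, we conclude that
\begin{equation}\label{eq:DN}
D'=D\quad\text{and}\quad N'=N\qquad\text{on }\cX .
\end{equation}

\subsection{Common zeros of numerator and denominator}
From now until the end of the proof, $d\ge3$. A complex triple is \emph{generic} if all its $p^2+2p$ entries are algebraically independent over $K_0$. For any triple $\sigma$, put
\begin{align*}
\Gamma&=\{z\in X:D(z)=0\},\qquad Z=\{z\in\Gamma:N(z)=0\},\\
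A&=\{z\in X:\ \bM(z)\bv=\boldsymbol0\text{ and }\bpi\bv=0\text{ for some column }\bv\ne\boldsymbol0\},\\
B&=\{z\in X:\ \bw\bM(z)=\boldsymbol0\text{ and }\bw\bt=0\text{ for some row }\bw\ne\boldsymbol0\}.
\end{align*}
Where $\bM$ has corank one, $\adj\bM=\bv\bw$ for suitable right and left kernel vectors, so that
\begin{equation}\label{eq:split}
N=(\bpi\bv)(\bw\bt).
\end{equation}
Points of higher corank belong to $Z$, $A$ and $B$. Hence $Z=A\cup B$. Similarity preserves $A$ and $B$, and transposition interchanges them.

We write $x$ both for a point of $C$ and for a vector representing it. The line $\C x$ is \emph{regular} if $x$ is a smooth point of $C$, no coordinate of $x$ vanishes, and $s\mapsto D(sx)$ has $p$ simple roots. Near its points on a regular line, $\Gamma$ is smooth and projects isomorphically to $C$. If $\bT$ is invertible, the kernel vectors at these $p$ points $sx$ form an eigenbasis of
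\[
\bU(x)=\bT^{-1}\bD_x ,
\]
with eigenvalues $1/s$.

\begin{lemma}\label{lem:generic}
Let $\sigma$ be generic.
\begin{enumerate}[(a)]
\item If $x\in C$ and $x_j=0$, then $s\mapsto D(sx)$ has $p-p_j$ simple roots, and $N(sx)\neq0$ at each of them. Moreover, $\bT_{jj}$ has $p_j$ simple non-zero eigenvalues $\lambda$, and $\bpi_j\adj(\lambda\bI-\bT_{jj})\bt_j\ne0$ at each of them.
\item All but finitely many lines $\C x$ are regular. The set $Z$ is finite, its points lie on distinct regular lines, and they are simple zeros of $N$ on $\Gamma$.
\item The sets $A$ and $B$ are non-empty and disjoint. Every permutation of $A$ is induced by an automorphism of $\C$ that fixes $K_0(\sigma)$ and $B$ pointwise.
\end{enumerate}
\end{lemma}

\begin{proof}
The curve $C$ meets every coordinate hyperplane, so by Lemma \ref{lem:curve} it is contained in none. There are thus finitely many points with a vanishing coordinate, all of them $K_0$-points. Each assertion in (a) says that some polynomial in $\sigma$ over $K_0$ does not vanish. It suffices to check this for one triple, and we may take $\bpi^\top=\bt=\be$ with a general diagonal $\bT$.

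The same argument at a $K_0$-point $x$ with non-zero coordinates shows that $D(sx)$ has $p$ simple roots, none shared with $N(sx)$. This then holds for all but finitely many $x\in C$. Since $D(0)\ne0$, every line contains only finitely many points of $\Gamma$. Hence $Z$ is finite.

Matrices of corank at least two have codimension four, and $\dim X=2$. The $\bT$ for which $\bM(z)$ has such a corank at some $z\in X$ therefore lie in a proper subvariety defined over $K_0$. So $\bM$ has corank one on all of $\Gamma$, and $\kappa(z)=\ker\bM(z)$ defines a morphism $\kappa:\Gamma\to\PP^{p-1}$.

We next show that $\Gamma$ is irreducible. Take a column $\bc$ with entries algebraically independent over $K_0(\sigma)$, and put $\bT^0=\bT-\bc\bpi$. The triple $(\bpi,\bT^0,\bc)$ is generic. In the obvious notation,
\[
D=D^0-N^0=D^0\,(1-\by\bc),\qquad \by=\bpi(\bM^0)^{-1}.
\]
No $y_i$ vanishes identically on $X$, because $y_i(sx)\sim\pi_i/(sx_{j(i)})$ as $s\to\infty$. The identity $y_iz_{j(i)}=\pi_i+(\by\bT^0)_i$ then shows that $\by$ is generically injective on $X$. By Theorem \ref{thm:bertini}, applied over the algebraic closure of $K_0(\bpi,\bT^0)$, the set $\Gamma\setminus\{D^0=0\}$ is irreducible. The rest of $\Gamma$ is $X\cap\{D^0=N^0=0\}$, which is finite by the above. As a hypersurface in $X$, $\Gamma$ has no isolated points, so it is irreducible.

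Let $K$ be the algebraic closure of $K_0(\bT,\bt)$. Then $\Gamma$, $\kappa$ and $B$ are defined over $K$, and the entries of $\bpi$ are algebraically independent over $K$. The closure $V$ of $\kappa(\Gamma)$ is not contained in a hyperplane, since it contains an eigenbasis. The map $\kappa:\Gamma\to V$ is birational, with inverse $z_{j(i)}=(\bT\bv)_i/v_i$. It is thus an isomorphism after finitely many $K$-points are removed on both sides. By Theorem \ref{thm:up}, it maps $A$ bijectively onto the hyperplane section $\bpi\bv=0$ of $V$. Moreover, $A$ contains no $K$-point, and $\bpi\bv$ has simple zeros on $A$. As $B$ consists of $K$-points, (c) follows.

All points of $\Gamma$ on a non-regular line, or on a line through a point of $B$, are $K$-points. So $A$ avoids these lines. Suppose that two points of $A$ lie on one line $\C x$, with $x_1=1$. Then $\bpi$ annihilates two independent vectors that are algebraic over $K(x)$, a field of transcendence degree at most one over $K$. The transcendence degree of $K(\bpi)$ over $K$ would be at most $1+(p-2)<p$, a contradiction. The same statements hold for $B$, by transposition. Together with \eqref{eq:split} they give (b).
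\end{proof}

\subsection{Comparison of two triples}
A \emph{companion} of a generic triple is any complex triple that has the same $D$ and $N$ on $X$. Companions share $\Gamma$, $Z$ and the regular lines, and their matrices $\bT$ are invertible. By Lemma \ref{lem:generic}(b) and \eqref{eq:split}, each companion splits $Z$ into its own \emph{disjoint} sets $A$ and $B$, and its function $\bpi\bv$ has simple zeros on $A$. The central step is that two different splittings cannot be too close.

\begin{proposition}\label{prop:gap}
Let $\sigma$ and $\sigma'$ be companions of one generic triple. Then $|A|=|A'|$. If $|A'\setminus A|<\deg C$, then $\sigma$ and $\sigma'$ are similar, and in particular $A'=A$.
\end{proposition}

\begin{proof}
\emph{Step 1: a matrix function on the curve.} Let $\bO(x)$ be the matrix with rows $\bpi\bU(x)^i$, $i=0,\dots,p-1$. Suppose that no coordinate of $x$ vanishes and that $\C x$ does not meet $Z$. Then $\bO(x)$ is invertible. Otherwise its kernel, which is invariant under $\bU(x)$, would contain an eigenvector annihilated by $\bpi$, and this would give a point of $A$ on $\C x$. The same applies to $\bO'(x)$. The matrix
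\[
\bQ(x)=\bO'(x)^{-1}\bO(x)
\]
is homogeneous of degree zero. It is thus a meromorphic function on the normalization $\tilde C$ of $C$, a compact Riemann surface, and it is holomorphic and invertible at the points just described.

Suppose in addition that $\C x$ is regular. Let $s_1x,\dots,s_px$ be its points on $\Gamma$, with kernel vectors $\bv_l$ for $\sigma$ and $\bv_l'$ for $\sigma'$. Since $\bO\bv_l=(\bpi\bv_l)(1,s_l^{-1},\dots,s_l^{1-p})^\top$, we have
\begin{equation}\label{eq:Q}
\bQ\bv_l=\frac{\bpi\bv_l}{\bpi'\bv'_l}\,\bv_l',\qquad l=1,\dots,p.
\end{equation}
Also, $-\bO\bT^{-1}\bt$ lists the first $p$ Taylor coefficients of $s\mapsto F(sx)$, which are the same for both triples. Therefore
\begin{equation}\label{eq:inter}
\bQ\bU=\bU'\bQ,\qquad\bpi'\bQ=\bpi,\qquad\bQ\bT^{-1}\bt=\bT'^{-1}\bt' .
\end{equation}

\emph{Step 2: lines through $Z$.} Such a line is regular and contains exactly one point $z\in Z$. Near it, both eigenbases can be chosen holomorphically, and we apply \eqref{eq:Q}. If $z\in A'\setminus A$, then $\bQ$ and $\det\bQ$ have a simple pole. If $z\in A\setminus A'$, then $\bQ$ is holomorphic and $\det\bQ$ has a simple zero. In the other two cases $\bQ$ is holomorphic and invertible.

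\emph{Step 3: zeros of the coordinates.} Let $x\to x^0$ in $\tilde C$, where $x^0_j=0$. The other coordinates of $x^0$ are non-zero. For $\lambda\ne0$, the point $z=\lambda x/x_j$ of $X$ has $z_j=\lambda$, and its other coordinates tend to infinity. Hence, locally uniformly in $\lambda\ne0$,
\begin{equation}\label{eq:limit}
\frac{D(z)}{\prod_{i\ne j}z_i^{p_i}}\to\det(\lambda\bI-\bT_{jj}),\qquad
\frac{N(z)}{\prod_{i\ne j}z_i^{p_i}}\to\bpi_j\adj(\lambda\bI-\bT_{jj})\bt_j .
\end{equation}
Both limits are thus the same for all companions, so Lemma \ref{lem:generic}(a) holds for $\sigma$ and $\sigma'$. By Hurwitz's theorem, the roots $s_l$ fall into two groups. We normalize the kernel vectors by $\bpi\bv_l=1$.

In the first group, $p-p_j$ roots converge to the simple roots $s_l^0$ of $D(sx^0)$. At $s_l^0x^0$ the corank is one and $N\ne0$. So $\bv_l$ converges to an eigenvector of $\bU(x^0)$ with eigenvalue $1/s_l^0$.

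For the other $p_j$ roots, $s_lx_j$ converges to an eigenvalue $\lambda_l\neq0$ of $\bT_{jj}$, by \eqref{eq:limit}. Divide each row $i\notin E_j$ of $\bM(s_lx)$ by $s_lx_{j(i)}$. The resulting matrix converges. The kernel of the limit is spanned by the $\lambda_l$-eigenvector of $\bT_{jj}$, extended by zeros, which is not annihilated by $\bpi$. So $\bv_l$ converges to a non-zero multiple of this vector.

The limits in the second group form a basis of $\ker\bU(x^0)$, and those in the first belong to distinct non-zero eigenvalues. Hence the normalized eigenbasis converges to a basis. The same is true for $\sigma'$. By \eqref{eq:Q}, $\bQ$ is holomorphic and invertible at $x^0$.

\emph{Step 4: counting.} The function $\det\bQ$ has as many zeros as poles on $\tilde C$, so $|A\setminus A'|=|A'\setminus A|$. This is the first assertion.

Put $\bP=\bT'\bQ\bT^{-1}$. The first identity in \eqref{eq:inter} reads $\bP\bD_x=\bD_x\bQ$. For states $r\in E_i$ and $r'\in E_j$ with $i\neq j$, it gives
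\[
P_{rr'}=\frac{x_i}{x_j}\,Q_{rr'} .
\]
Since $x_i$ and $x_j$ have no common zero, $x_i/x_j$ has $\deg C$ zeros on $\tilde C$, counted with multiplicity. By Step 3, $P_{rr'}$ inherits all of them. On the other hand, $P_{rr'}$ is a linear combination of entries of $\bQ$, so it has at most $|A'\setminus A|$ poles. If $|A'\setminus A|<\deg C$, it must vanish identically, and so must $Q_{rr'}$. Then $\bQ$ is block diagonal and $\bP=\bQ$. At any point where $\bQ$ is finite and invertible, this and \eqref{eq:inter} give $\bT'=\bQ\bT\bQ^{-1}$, $\bpi'=\bpi\bQ^{-1}$ and $\bt'=\bQ\bt$.
\end{proof}

\subsection{Completion of the proof}\label{sec:end}

\begin{proposition}\label{prop:two}
Every companion $\sigma'$ of a generic triple $\sigma$ is similar to exactly one of $\sigma$ and $\sigma^\top$.
\end{proposition}

\begin{proof}
The triples $\sigma$ and $\sigma^\top$ are not similar, because $A\ne B$. Both are companions, so Proposition \ref{prop:gap} gives $|A'|=|A|=|B|$, and it remains to show that $A'$ equals $A$ or $B$.

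Suppose not. Since $A'\subset A\cup B$, there are points $a\in A\cap A'$ and $a^*\in A\setminus A'$. By Lemma \ref{lem:generic}(c), some automorphism $\gamma$ of $\C$ fixes $K_0(\sigma)$, interchanges $a$ and $a^*$, and fixes the other points of $Z$. Apply $\gamma$ to all entries of $\sigma'$ and call the result $\sigma''$. As $\gamma$ preserves $X$ and the coefficients of $D$ and $N$, the triple $\sigma''$ is again a companion, and
\[
A''=\gamma(A')=(A'\setminus\{a\})\cup\{a^*\}.
\]
Thus $|A''\setminus A'|=1<\deg C$ although $A''\ne A'$. This contradicts Proposition \ref{prop:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Let $(\bpi,\bT)$ be typical. Choose $c,h_1,\dots,h_p$ algebraically independent over $K_0(\bpi,\bT)$, put $\bH=\diag(h_1,\dots,h_p)$, and consider
\begin{equation}\label{eq:lift}
\sigma^*=(c\bpi\bH,\ \bH^{-1}\bT\bH,\ \bH^{-1}\bt).
\end{equation}
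From $\sigma^*$ one recovers $\bH^{-1}\be=-(\bT^*)^{-1}\bt^*$, then $c=\bpi^*\bH^{-1}\be$, and then $\bpi$ and $\bT$. So $K_0(\sigma^*)$ has transcendence degree $p^2+2p$ over $K_0$, and $\sigma^*$ is generic. By \eqref{eq:DN}, $(c\bpi',\bT',\bt')$ is a companion of $\sigma^*$. Now $\sigma^*$ is similar to $(c\bpi,\bT,\bt)$, and its transpose is similar to $(c\tilde\bpi,\tilde\bT,\tilde\bt)$. Proposition \ref{prop:two} gives the claim.
\end{proof}

\subsection{An extension to powers}
To allow for arbitrary tail indices, \cite[Section 3.2]{ABB} passes to the vectors $(Y_1^{1/\nu_1},\dots,Y_n^{1/\nu_n})$ with $\nu_l>0$. This creates no further ambiguity.

\begin{corollary}
Let $\alpha<1$, and suppose that no component of $\bY$ vanishes almost surely. Then the law of $(Y_1^{1/\nu_1},\dots,Y_n^{1/\nu_n})$ determines $\alpha$ and $\nu_1,\dots,\nu_n$. Consequently, Theorem \ref{thm:main} remains valid for such vectors when the exponents are unknown.
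\end{corollary}

\begin{proof}
By \eqref{eq:LT}, $Y_l$ is distributed as $W^{1/\alpha}S_\alpha$. Here $W$ is phase--type, possibly with an atom at zero, and $S_\alpha$ is an independent positive stable variable. Hence
\[
\E\,Y_l^{\alpha s}=\E\,W^s\,\frac{\Gamma(1-s)}{\Gamma(1-\alpha s)},\qquad 0<s<1,
\]
where $\Gamma(\cdot)$ is the gamma function, and $\E\,Y_l^\alpha=\infty$. The range of finite moments of $Y_l^{1/\nu_l}$ thus excludes a competitor with index one and determines $\alpha\nu_l$. Therefore $\E\,W^s/\Gamma(1-\alpha s)$ is determined on $(0,1)$, and by analyticity on $(0,\infty)$. Its first zero is $1/\alpha$.
\end{proof}

\section{Two specific cases}\label{sec:cases}

\subsection{Pairwise different directions}
A representation with prescribed zeros, such as a Coxian one, is not typical. When $\alpha<1$ and all blocks are single states, such representations can be treated as well. The argument passes to the principal minors of a bordered matrix, as is done for occupation times in \cite{Pem}. Let
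\[
\bG=\begin{pmatrix}-1&\bpi\\ \bt&\bT\end{pmatrix},
\]
the generator of the process that is restarted after absorption.

\begin{theorem}\label{thm:simple}
Let $0<\alpha<1$, let the $p$ rows of $\bR$ be non-zero and pairwise different, and suppose that every state can be visited. If $\alpha=1/2$, assume also that $\bpi>0$ and $\bt>0$. Then every representation of $\MPH_\alpha^*(\bpi,\bT,\bR)$ has index $\alpha$ and order at least $p$. A representation with index $\alpha$ and order $p$ has this law if and only if, after relabelling, $\bR'=\bR$ and the corresponding principal minors of $\bG'$ and $\bG$ are equal.
\end{theorem}

\begin{proof}
By \eqref{eq:tail}, the law determines $\alpha$ and the function $\sum_i\mu_i\inner{\brho_i}{\bth}^\alpha$, where $\bmu>0$. Apply Lemma \ref{lem:indep} to the directions of both representations together. It shows that each $\brho_i$ is a row of $\bR'$. So $p'\ge p$, and if $p'=p$, then $\bR'=\bR$ and $\bmu'=\bmu$ after relabelling. Up to sign, the principal minors of $\bG$ are the coefficients of
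\[
\det\big(\diag(z_0,z_1,\dots,z_p)-\bG\big)=(z_0+1)D(z)-N(z).
\]
It remains to show that the vanishing of $ND'-N'D$ on $\cX$ implies the polynomial identities $D'=D$ and $N'=N$.

Let $\alpha\ne1/2$. The polynomial $ND'-N'D$ has degree at most two in each variable, and neither $\alpha$ nor $2\alpha$ is an integer. By Lemma \ref{lem:indep} it is zero, so $F'=F$. Both $N$ and $D$ have degree at most one in each variable. A common factor involving $z_i$ would therefore make $F$ independent of $z_i$, whereas $\partial_iF(0)=-\mu_i\ne0$. So $N/D$ is reduced, and likewise $N'/D'$. The coefficient of $z_1\cdots z_p$ is one in both denominators, and the claim follows. The argument also covers $\alpha=1/2$ with $p\le2$, where $\cX=\C^p$.

Let $\alpha=1/2$ and $p\ge3$, and take the cone $X$ from the proof of Lemma \ref{lem:curve}, which contains the arc \eqref{eq:arc}. Suppose that $z\to\infty$ along a sequence in $Z$, with limiting direction $x\in C$. The leading term of $D$ forces $x_j=0$ for some $j$, so $z_i\to\infty$ for all $i\ne j$. From
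\[
0=D(z)\Big/\prod_{i\ne j}z_i=z_j(1+o(1))-T_{jj}+o(1)
\]
we see that $z_j$ stays bounded. But then $N(z)/\prod_{i\neq j}z_i\to\pi_jt_j>0$, a contradiction. Hence the algebraic set $Z$ is bounded, and therefore finite. On all but finitely many lines of $X$, the fraction $N/D$ is then reduced with denominator of degree $p$. It follows that $D'=D$ and $N'=N$ on $X$. These polynomials have degree at most one in each variable, so Lemma \ref{lem:indep} finishes the proof.
\end{proof}

\begin{remark}
The generator $\bG$ is irreducible, so \cite[Theorem 1.1]{CGGR} lists all possibilities for $\bG'$. A \emph{cut} is a partition of the indices into two sets, each of size at least two, for which both off-diagonal blocks have rank one. The associated \emph{cut-transpose} is
\[
\begin{pmatrix}\bG_1&\boldsymbol a\boldsymbol b^\top\\ \bc\boldsymbol f^\top&\bG_2\end{pmatrix}\longmapsto
\begin{pmatrix}\bG_1&\boldsymbol a\bc^\top\\ \boldsymbol b\boldsymbol f^\top&\bG_2^\top\end{pmatrix}.
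\]
That theorem says that the principal minors agree precisely when fewer than $2(p+1)$ cut-transposes turn $\bG$ into a matrix diagonally similar to $\bG'$ or to $\bG'^\top$. Diagonally similar irreducible generators are equal. So if $\bG$ has no cut, the process and its time reversal are the only minimal representations.
\end{remark}

\subsection{The case $d=2$}
Here $\cX$ is a plane on which any two coordinates are linearly independent. The only available curve $C$ is a line, and a point of $A$ can be exchanged with a point of $B$. The exchange is an elementary transformation of the kind introduced by Vinnikov \cite{Vin90} for determinantal representations. We show that it can be iterated without leaving the Markovian parameter set.

\begin{theorem}\label{thm:plane}
Let $\bR$ have no zero row, let $d=2$, and put $\beta=\sum_{i<j}p_ip_j$. For all $(\bpi,\bT)$ in a non-empty open set, the law $\MPH^*_\alpha(\bpi,\bT,\bR)$ has at least $2^\beta$ pairwise non-similar representations with reward matrix $\bR$. In particular, the conclusion of Theorem \ref{thm:main}(iii) fails on this set if $p\ge3$.
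\end{theorem}

\begin{proof}
\emph{Step 1: the exchange.} Let $a,b$ be a basis of $\cX$, and suppose that
\[
\bM(a)\bv=\boldsymbol0,\quad\bpi\bv=0,\quad\bw\bM(b)=\boldsymbol0,\quad\bw\bt=0,\quad\bw\bT\bv\neq0 .
\]
Define
\begin{equation}\label{eq:swap}
\bT'=\bT-\frac{\bD_a\bv\bw\bD_b-\bD_b\bv\bw\bD_a}{\bw\bT\bv}.
\end{equation}
We claim that $(\bpi,\bT',\bt)$ has the same function $F$ on $\cX$. Scale $\bw$ so that $\bw\bT\bv=-1$. Then $\bw\bD_a\bv=\bw\bD_b\bv=-1$, and hence $\bT'\bv=\bD_b\bv$. For $z=\xi a+\zeta b$ with $\xi\ne0$, put
\[
\bP=\bI+\xi^{-1}\bD_z\bv\bw,\qquad\bQ=\bI+\xi^{-1}\bv\bw\bD_z .
\]
Clearly $\bP\bD_z=\bD_z\bQ$, and
\[
\bP\bT=\bT+\bD_a\bv\bw\bD_b+\zeta\xi^{-1}\bD_b\bv\bw\bD_b=\bT'\bQ .
\]
So $\bP\bM(z)=\bM'(z)\bQ$. Since $\bP\bt=\bt$ and $\bpi\bQ=\bpi$, the claim follows.

\emph{Step 2: rare transitions.} Choose distinct $\lambda_1,\dots,\lambda_p<0$ such that no three of the lines $\{z\in\cX:z_{j(i)}=\lambda_i\}$ are concurrent. Let $\bT=\bLa+\varepsilon\bH$, where $\bLa=\diag(\lambda_1,\dots,\lambda_p)$. We take $\bpi>0$, $\bt>0$ and $\bH$ with positive off-diagonal entries, such that the numbers $f_{rs}=\pi_rH_{rs}t_s$ satisfy $f_{rs}\ne f_{sr}$ for $r\ne s$. The estimates below are uniform on compact sets of such $(\bpi,\bH,\bt)$.

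Consider two states in different blocks, labelled $1$ and $2$, and abbreviate $z_{j(i)}$ to $z_i$. For $\varepsilon=0$, the equations $\bM(a)\bv=\boldsymbol0$, $\bpi\bv=0$, $v_1=\pi_2$ are solved by the point $a\in\cX$ with $a_1=\lambda_1$, $a_2=\lambda_2$ and by $\bv=(\pi_2,-\pi_1,0,\dots,0)^\top$. The linearized equations force $\dot a_1=\dot a_2=0$, then $(a_i-\lambda_i)\dot v_i=0$ and thus $\dot v_i=0$ for $i>2$, and finally $\dot v_2=0$. By the implicit function theorem, a real solution persists for small $\varepsilon$. In the same way we obtain $b$ and $\bw=(t_2,-t_1,0,\dots,0)+O(\varepsilon)$. The equations for state $1$ give
\[
a_1=\lambda_1+\varepsilon\Big(H_{11}-\frac{\pi_1}{\pi_2}H_{12}\Big)+O(\varepsilon^2),\qquad
b_1=\lambda_1+\varepsilon\Big(H_{11}-\frac{t_1}{t_2}H_{21}\Big)+O(\varepsilon^2),
\]
and symmetrically for state $2$. With $\omega=\lambda_1\pi_2t_2+\lambda_2\pi_1t_1<0$, we get
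\[
\bw\bT\bv=\omega+O(\varepsilon),\qquad
a_1b_2-b_1a_2=\varepsilon\,\frac{(f_{21}-f_{12})\,\omega}{\pi_1t_1\pi_2t_2}+O(\varepsilon^2).
\]
So Step 1 applies for small $\varepsilon>0$. By \eqref{eq:swap},
\[
T'_{rs}-T_{rs}=-v_rw_s(a_rb_s-b_ra_s)/(\bw\bT\bv).
\]
As $a-b=O(\varepsilon)$, this is $O(\varepsilon^2)$ unless $\{r,s\}=\{1,2\}$. For $(r,s)=(1,2)$ it equals $\varepsilon(f_{21}-f_{12})/(\pi_1t_2)+O(\varepsilon^2)$, and symmetrically for $(2,1)$. Thus $\bT'=\bLa+\varepsilon\bH'$, where, up to $O(\varepsilon)$, $\bH'$ arises from $\bH$ by interchanging $f_{12}$ and $f_{21}$.

\emph{Step 3: iteration.} The new triple again satisfies the assumptions of Step 2. For each subset $J$ of the $\beta$ unordered pairs of states in different blocks, we can therefore perform the exchanges in $J$ one after another. For small $\varepsilon$, the resulting matrix $\bT^J$ is close to $\bLa$ and has positive off-diagonal entries. Now take $\bpi\be=1$ and $\bt=-\bT\be=-\bLa\be+O(\varepsilon)$. Then $\boldsymbol h=(-\bT^J)^{-1}\bt$ is positive and $\bpi\boldsymbol h=F(0)=1$. The similarity $\bD(\boldsymbol h)$ turns $(\bpi,\bT^J,\bt)$ into a representation of the original law.

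To separate these representations, let $\boldsymbol\Pi_r$ be the spectral projection of the block diagonal part of $\bT^J$ for its eigenvalue near $\lambda_r$. For $r,s$ in different blocks, the number $\bpi\boldsymbol\Pi_r\bT^J\boldsymbol\Pi_s\bt$ is invariant under similarity. It equals $\varepsilon f_{sr}+O(\varepsilon^2)$ if $\{r,s\}\in J$, and $\varepsilon f_{rs}+O(\varepsilon^2)$ otherwise. Different sets $J$ thus give non-similar representations. Letting $(\bpi,\bH)$ range over a small open set and fixing a small $\varepsilon$ completes the proof.
\end{proof}

The bivariate reward matrix of \cite[Section 4.2]{ABB} has rows proportional to $(1,1)$, $(1,0)$ and $(0,1)$. It falls under Theorem \ref{thm:main}(iii) for every $\alpha<1$, and under Theorem \ref{thm:plane} for $\alpha=1$. The transforms in \cite{GMML} arise from Kulkarni's by raising each argument to a power, so in two dimensions they keep the non-uniqueness of Theorem \ref{thm:plane}.

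\section{Estimation of the order and the parameters}\label{sec:est}

Let $\bY_1,\dots,\bY_m$ be independent observations with transform $L$, and put $L_m(\bth)=m^{-1}\sum_ie^{-\inner{\bY_i}{\bth}}$. We measure transforms in the norm of $L^2([1,2]^n)$. A representation $\vartheta$ with transform $L_\vartheta$ is said to \emph{fit} if $\|L_\vartheta-L_m\|\le m^{-1/4}$. In the spirit of minimum distance rules for finite mixtures \cite{Hen}, let $\hat p$ be the smallest order of a representation that fits.

Let $\cK_{q,j}$ be the set of representations of order $q$ without zero rows such that $\alpha\ge1/j$, the matrices $\bT$ and $\bT^{-1}$ have norm at most $j$, and any two rows of $\bR$ are either equal or at distance at least $1/j$. This set is compact. Take the smallest integer $j$ for which $\cK_{\hat p,j}$ contains a representation that fits, and let $\hat\vartheta$ be a measurable minimizer of $\|L_\vartheta-L_m\|$ over this set. Where these rules give no value, any value may be used. The procedure requires no knowledge of $\alpha$ or $\bR$, and no bound on $p$.

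Let $\cE$ be the set of quadruples obtained from the true representation or its time reversal by a real similarity with $\bS\be=\be$ and a relabelling. If the rows of $\bR$ are pairwise different, $\cE$ consists of two points up to relabelling.

\begin{theorem}\label{thm:est}
Fix $\alpha\in(0,1]$ and a $p\times n$ reward matrix $\bR$ without zero rows. For almost every $(\bpi,\bT)$:
\begin{enumerate}[(i)]
\item $\Prob(\hat p\ne p)\le e^{-\sqrt m}$ for all large $m$, so that almost surely $\hat p=p$ eventually;
\item if $d\ge3$, then $\dist(\hat\vartheta,\cE)=O_{\Prob}(m^{-1/2})$ in the Euclidean distance.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\bpi,\bT)$ be typical. We have $\E\|L_m-L\|^2\le1/m$, and one observation changes $\|L_m-L\|$ by at most $1/m$. By the bounded differences inequality \cite{McD},
\[
\Prob\big(\|L_m-L\|>m^{-1/2}+y\big)\le e^{-2my^2},\qquad y>0 .
\]
So for large $m$ the true representation fits with probability at least $1-e^{-\sqrt m}$. On this event, every representation that fits is within $2m^{-1/4}$ of $L$.

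(i) It suffices to show that $L$ is not a limit of transforms $L^{(i)}$ of order less than $p$. Suppose that it is, and that their indices $\alpha_i$ converge to $\alpha_*\in[0,1]$. Laplace transforms are holomorphic and bounded by one for $\operatorname{Re}\bth>0$, so by Montel's theorem $L^{(i)}(u\be)\to L(u\be)$ for all $u>0$. Put $\phi_a(u)=(u^a-1)/a$ and $\phi_0(u)=\log u$. Each $L^{(i)}(u\be)$ is a quotient of two polynomials of degree less than $p$ in $\phi_{\alpha_i}(u)$. Normalize their joint coefficient vector and pass to a subsequence. This shows that $L(u\be)$ is a rational function of degree less than $p$ in $\phi_{\alpha_*}(u)$.

By Section \ref{sec:order}, however, $L(u\be)=f(u^\alpha)$ with $f$ rational of degree $p$ and $f'(0)\ne0$. The behaviour as $u\downarrow0$ excludes $\alpha_*=0$ and shows that $l=\alpha/\alpha_*$ is a positive integer. Then $f(s^l)$ has degree less than $p$, which is absurd.

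(ii) We first find the kernel of the derivative of $\vartheta\mapsto L_\vartheta$ at a point of $\cE$. We keep the blocks fixed and vary $\alpha$, $\brho_1,\dots,\brho_k$, $\bpi$ and $\bT$, subject only to the sums of $\bpi$ and of each $\brho_j$ being one. A dot denotes the derivative in a given direction. Suppose that $\dot L=0$ on the cube, and hence for all $\bth>0$. From
\[
0=\dot L(u\be)=\dot\alpha\,u^\alpha(\log u)f'(u^\alpha)+\dot f(u^\alpha),\qquad\dot f(0)=0,
\]
we get $\dot\alpha=0$.

For $\bth$ near $\be$, write $L(s^{1/\alpha}\bth)=g_1(s)/g_2(s)$, where $g_2$ is the left side of \eqref{eq:denom}. As $g_1$ and $g_2$ are coprime, $\dot g_1g_2=g_1\dot g_2$ implies that $g_2$ divides $\dot g_2$. Since $\deg\dot g_2\le p$ and $\dot g_2(0)=0$, we obtain $\dot g_2=\dot g_1=0$. The leading coefficient of $g_2$ now shows that $\sum_jp_j\inner{\dot\brho_j}{\bth}/\inner{\brho_j}{\bth}$ is constant. So $\dot\brho_j$ is a multiple of $\brho_j$, and it vanishes because its sum is zero. It follows that $\det\bT$ has derivative zero and that $\dot D=\dot N=0$ on $X$.

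Consider the polynomial map $\Phi:\sigma\mapsto(D,N)|_X$, which is defined over $K_0$. By Proposition \ref{prop:two}, its fibre through a generic triple consists of two similarity classes. Each has dimension $\sum_jp_j^2$, since $\bS$ is recovered from $\bO\bS=\bO'$. By generic smoothness, the kernel of the derivative of $\Phi$ at a generic triple has the dimension of the fibre, so it is the tangent space of the similarity class. This property is preserved by similarity, transposition and scaling of $\bpi$. By \eqref{eq:lift} it holds at every point of $\cE$. Hence
\[
(\dot\bpi,\dot\bT,\dot\bt)=(\bpi\dot\bS,\ \bT\dot\bS-\dot\bS\bT,\ -\dot\bS\bt)
\]
for a unique, and therefore real, block diagonal $\dot\bS$. The relation $\dot\bt=-\dot\bT\be$ gives $\dot\bS\be=\boldsymbol0$. So the kernel consists exactly of the directions tangent to $\cE$.

Let $j_0$ be the smallest $j$ for which $\cK_{p,j}$ contains an exact representation of $L$. By (i) and compactness, for large $m$ the procedure minimizes over $\cK=\cK_{p,j_0}$ whenever the true representation fits. Then $\|L_{\hat\vartheta}-L\|\le2\|L_m-L\|$. It remains to prove that
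\[
\dist(\vartheta,\cE)\le\mathrm{const}\cdot\|L_\vartheta-L\|,\qquad\vartheta\in\cK .
\]
Otherwise there are $\vartheta_i\in\cK$ with $\|L_{\vartheta_i}-L\|/\dist(\vartheta_i,\cE)\to0$. Along a subsequence they converge to an exact representation $\vartheta_\infty$. It lies in $\cE$ by Theorem \ref{thm:main}, the similarity being real because it is unique. By the definition of $\cK$, the $\vartheta_i$ eventually have the same blocks as $\vartheta_\infty$. Let $\vartheta_i^*$ be the point nearest to $\vartheta_i$ in a small piece of the similarity class around $\vartheta_\infty$ within $\cE$, which is a smooth manifold. Any limit point of $(\vartheta_i-\vartheta_i^*)/|\vartheta_i-\vartheta_i^*|$ is a unit vector that is normal to this manifold and lies in the kernel of the derivative. This is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}

For $d\ge3$ and almost all parameters, the total rewards identify a minimal representation as far as the whole reward path does, except for the direction of time. When $\alpha<1$ this is possible with two components, whereas Kulkarni's class needs three.

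Several questions remain. Theorem \ref{thm:main} does not cover prescribed zeros in $\bT$, and Theorem \ref{thm:simple} does not cover repeated directions. Models with both features, such as the feed-forward ones of \cite{ABB}, need a separate analysis. We do not know whether the positivity assumption at $\alpha=1/2$ in Theorem \ref{thm:simple} can be dropped. Finally, the estimator of Section \ref{sec:est} involves non-convex minimization, and its guarantees are not uniform in the parameters. In view of Theorem \ref{thm:plane}, it would be useful to know how fast they deteriorate for bivariate data as $\alpha$ approaches one.

\end{document}
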